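# The Price of Conventional Routers in Joint Distributed Source Coding and Dispersive Information Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper compares dispersive information routing (DIR), in which sources encode separately and intermediate nodes only forward packets, with schemes that compute inside the network. The setting is lossless reconstruction of correlated memoryless sources at $M$ sinks of an undirected network with linear link costs. We first let the nodes recode arbitrarily, provided that no message combines data from different sources. For all source distributions and demands, with any number of helpers, DIR matches every such scheme within a factor $O(\log^2M)$ in cost. On trees the factor is $O(\log M)$, and an example with one helper shows that this order is optimal. We then remove the restriction on combining sources. If every sink requests every source, DIR is within a factor 2 of the best possible cost, using routes that do not depend on the source statistics. No smaller constant holds for all $M$. For every other pattern of nonempty demands, the worst-case ratio is infinite.

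## I. Introduction

Correlated sources can be gathered at a single sink at minimum cost by Slepian–Wolf coding followed by shortest path routing. Nothing is gained by computing at intermediate nodes. With several sinks, this is no longer true. Viswanatha, Akyol and Rose [1] proposed DIR as a way to serve several sinks while retaining conventional routers: each source prepares a separate packet for each subset of sinks. They showed that DIR improves on broadcast routing and determined its rate region in two special cases. Their larger aim was to find the best joint compression and routing mechanism for a multi-sink network.

This paper asks how far DIR is from that best mechanism. A node that computes has two abilities that a router lacks. It can *recode*, extracting from the data of one source the particular function needed on each outgoing link. It can also *mix* data from different sources.

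Recoding appears hard to replace. A helper may hold a short description from which $M$ sinks need $M$ different functions. Sending all the function values overloads the links near the helper, while sending the description to everyone overloads the links near the sinks. Our main result is that the source can nevertheless precompute packets that let routers emulate arbitrary recoding at small overhead.

Let $C_{DIR}$, $C_{rec}$ and $C^*$ be the minimum costs under DIR, under recoding without mixing, and without restriction. We prove the following worst-case ratios, taken over all source distributions and edge weights.

| Demands | Network | Ratio | Worst case |
|---|---|---|---|
| Arbitrary | Tree | $C_{DIR}/C_{rec}$ | $\Theta(\log M)$ |
| Arbitrary | Arbitrary | $C_{DIR}/C_{rec}$ | Between $\Omega(\log M)$ and $O(\log^2M)$ |
| All sources at all sinks | Arbitrary | $C_{DIR}/C^*$ | At most 2, tending to 2 as $M\to\infty$ |
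| Any other nonempty demands | Arbitrary | $C_{DIR}/C^*$ | Infinite |

Section II reviews related work. Section III presents two examples. Section IV defines the costs and proves the emulation theorem. Section V proves the matching bound for trees and treats mixing.

## II. Prior Work

The optimality of Slepian–Wolf coding [2] with routing for one sink is due to Han [3] and to Barros and Servetto [4]. Liu, Adler and Towsley [5] expressed the minimum cost as a "distance entropy". Cristescu et al. [6] optimized rates under broadcast routing.

When all sinks request all sources, network coding attains the cut-set bound [7], [8], and its cost is given by a linear program [9]. Source coding and network coding cannot in general be separated [10]. In undirected networks, coding gains at most a factor 2 over routing for a single multicast source [11]. For independent sessions the gain can be logarithmic [12]. These last two results do not cover correlated sources or helpers.

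With one helper that observes everything, DIR contains the Gray–Wyner network [13] with a message for each subset of receivers. Inner bounds are known for more than two receivers [14], but the rate region is not (see also [15]). We know of no earlier polylogarithmic bound on the loss of DIR against recoding.

Our scheme uses an idea from coded caching [16] and coded distributed computing [17]: a receiver holding raw data can compute, and hence cancel, the terms of a sum meant for other receivers. The example in Section III-B is essentially that scheme, indexed as in zigzag codes [18], with the cache contents sent as ordinary packets. Hierarchical coded caching [19] uses intermediate nodes that store and decode. The new step here handles any number of levels with passive intermediate nodes, at an overhead only linear in the number of levels.

The destination sets of our packets follow the rounding distribution of Garg, Konjevod and Ravi [20]. The lower bound adapts the random subtree method of Halperin et al. [21] and a resistance estimate in the style of Lyons [22]. For general graphs we use a tree embedding from [23], [24]. The factor 2 bound uses the moats of Goemans and Williamson [25]. A related packing theorem, for the case in which every node is a sink, appears in [26].

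## III. Routers Versus Coding Nodes: Simple Networks

### A. Basic Notation

Logarithms are to base 2, and $[b]=\{1,\dots,b\}$. For a set $A$ of indices, $X_A=(X_i)_{i\in A}$. A block of $n$ samples is written $X^n$. Source nodes are denoted $E_i$ and sinks $S_j$. Bitwise addition modulo 2 is written $\oplus$.

### B. Illustrative example: one collector

A helper observes a uniform vector $a\in\mathbb F^k$ over a finite field. It is joined to a collector by an edge of weight $k$. The collector is joined to each of $M=k^2$ sinks by an edge of weight 1. Sink $j$ needs one symbol $f_j(a)$, for instance the $j$th symbol of a Reed–Solomon codeword.

A collector that computes the $f_j$ achieves cost $2M$, measured in symbols. Sending each $f_j(a)$ separately costs $M(\sqrt M+1)$. Broadcasting $a$ costs the same.

To do better with a router, index a block of observations by $u\in\mathbb Z_k^M$, and let $e_j$ be the $j$th unit vector. For each $u$, form a packet containing $a(u)$ and the $k$ sums

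$$\sum_{j:\,u_j=0}f_j\big(a(u+se_j)\big),\qquad s\in\mathbb Z_k .$$

Route it to the sinks $j$ with $u_j=0$.

Sink $j$ receives $a$ on the whole hyperplane $u_j=0$. A shift along another axis stays in that hyperplane, so the sink can compute every term in its sums except its own. Subtracting gives $f_j(a(u+se_j))$ for every $s$ and every $u$ in the hyperplane. These points cover the block.

Each packet has $2k$ symbols, and each sink receives a fraction $1/k$ of the packets. Every link therefore carries twice what it carried with the coding collector, and the cost is $4M$. No property of the functions $f_j$ was used.

### C. A simple network in which mixing helps

Let $B_1,\dots,B_M$ be independent fair bits. A hub is joined by unit-weight edges to $M$ sinks and to one further node $z$. Each source node observes a copy of one bit and is attached by an edge of weight zero. Attach a copy of every bit to $z$, and a copy of every bit except $B_j$ to $S_j$. All sinks request all sources.

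If $z$ sends $B_1\oplus\dots\oplus B_M$ to all sinks, the cost is $M+1$. Under DIR, sink $j$ must receive total rate at least 1 from the nodes observing $B_j$, since all other packets are independent of $B_j^n$. Each of these nodes is at distance 2 from $S_j$, and different $j$ involve different source nodes. Hence

$$\frac{C_{DIR}}{C^*}\ge\frac{2M}{M+1}.\tag{1}$$

## IV. Emulating Coding Nodes: General Setup

### A. The three costs

We use the network model of [1]. The graph $G=(V,\mathcal E)$ is connected and undirected, with edge weights $W_e\ge0$ and shortest path distance $d$. It contains source nodes $E_i$, $i\in\Sigma$, and sinks $S_j$, $j\in\Pi=[M]$, where $M\ge2$. The sources $X_i$ have finite alphabets and an arbitrary joint distribution, and are iid in time. Sink $j$ requests a nonempty set $\Sigma_j\subseteq\Sigma$.

A *protocol* of block length $n$ is a finite list of messages sent in a fixed order. Each message is a binary string of fixed length that crosses one edge. It is a function of the sender's source block, if any, and of the messages the sender has already received. At the end, each sink estimates its requested blocks. The cost is

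$$\frac1n\sum_e W_e\cdot(\text{number of bits crossing }e),$$

and the error probability is the probability that some sink errs. The minimum cost of a class of protocols is the infimum of the costs at which it attains arbitrarily small error probability. We consider three classes.

- **All protocols**, with minimum cost $C^*$.
- **Recoding protocols**, with minimum cost $C_{rec}$. Every message has a label $i\in\Sigma$. It may depend only on received messages with that label, and on $X_i^n$ if the sender is $E_i$. The final decoders may use everything they receive.
- **DIR codes**, with minimum cost $C_{DIR}$. For each nonempty $\mathcal K\subseteq\Pi$, node $E_i$ computes from $X_i^n$ a packet of rate $R_{i,\mathcal K}$, which is forwarded to the sinks in $\mathcal K$. The cost is $\sum_{i,\mathcal K}R_{i,\mathcal K}\,d_i(\mathcal K)$, where $d_i(\mathcal K)$ is the minimum weight of a tree joining $E_i$ to those sinks.

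In all three classes a source may help sinks that do not request it. Clearly $C^*\le C_{rec}\le C_{DIR}$.

### B. An achievable cost

**Theorem 1.** *For all source distributions and demands, the following hold.*

*(a) If $G$ is a tree in which every source-to-sink path has at most $L$ edges, then*

$$C_{DIR}\le\min\{L,\ 12(1+\log M)\}\;C_{rec}.$$

*(b) There is an absolute constant $c$ such that, for every $G$,*

$$C_{DIR}\le c\,(\log M)^2\,C_{rec}.$$

*Remark 1:* The proof of (a) bounds the load of each source on each edge. Only edges that carry messages labeled by that source count toward its $L$. Thus the factor is at most 2 in the $M$-sink version of the single-helper network of [1, Sec. V-B], where the helper uses one collector and each other source talks only to its own sink.

*Remark 2:* The theorem does not require knowledge of either rate region. It converts a given protocol into a DIR code. The conversion uses very long blocks and may use exponentially many destination sets.

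The following zero-error construction is the main step.

**Lemma 1.** *Consider a finite rooted tree with root $o$, and write $p(v)$ for the parent of $v$. Each node $v$ has a map $y_v:\mathcal A\to\{0,1\}^{b_v}$ with $b_v\ge1$. For $v\ne o$, assume that $b_v\le b_{p(v)}$ and that $y_v$ is a function of $y_{p(v)}$. Assume also that at most $L$ distinct lengths $b_v$ occur on any path down from $o$.*

*Then there are a finite set $\Omega$, subsets $\Omega_v\subseteq\Omega$, and an encoding of each array $(a(u))_{u\in\Omega}\in\mathcal A^\Omega$ into packets $(T(u))_{u\in\Omega}$ of $Lb_o$ bits each, such that:*

1. *$|\Omega_v|=|\Omega|\,b_v/b_o$ for all $v$, and $\Omega_v\subseteq\Omega_{p(v)}$ for $v\ne o$.*
2. *For each $v$, the packets $(T(u))_{u\in\Omega_v}$ determine $y_v(a(u))$ for every $u\in\Omega$.*

*Proof:* If $b_v=b_{p(v)}$, delete $v$, attach its children to $p(v)$, and put $\Omega_v=\Omega_{p(v)}$. Both properties for $v$ follow from those for its parent. We may therefore assume that the tree has at most $L$ levels, with $o$ on level 1.

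*Encoding:* Give each non-root node its own coordinate, and set

$$\Omega=\prod_{v\ne o}[b_{p(v)}].$$

Let $P(v)$ be the set of non-root nodes on the path from $o$ to $v$, including $v$ if $v\neq o$. Define

$$\Omega_v=\{u\in\Omega:\ u_w\le b_w\text{ for all }w\in P(v)\}.$$

A *$v$-fiber* is a subset of $\Omega$ obtained by fixing all coordinates outside $P(v)$. For every $v$-fiber $F$,

$$\frac{|F\cap\Omega_v|}{|F|}=\prod_{w\in P(v)}\frac{b_w}{b_{p(w)}}=\frac{b_v}{b_o}.\tag{2}$$

This gives the first property.

By (2), the string $(y_v(a(u)))_{u\in F}$ has exactly $|F\cap\Omega_v|\,b_o$ bits. Cut it in a fixed manner into pieces $Z_v(u)$ of $b_o$ bits, one for each $u\in F\cap\Omega_v$. Do this for all $v$ and all $v$-fibers. The packet $T(u)$ consists of

$$T_\ell(u)=\bigoplus_{v\text{ on level }\ell,\ u\in\Omega_v}Z_v(u),\qquad \ell=1,\dots,L.\tag{3}$$

*Decoding:* Fix a node $v$, and let $o=v_1,v_2,\dots,v_m=v$ be its path. Put

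$$D_\ell=\{u\in\Omega:\ u_{v_r}\le b_{v_r}\text{ for all }\ell<r\le m\}.$$

Then $D_1=\Omega_v$ and $D_m=\Omega$. We show by induction on $\ell$ that the packets indexed by $\Omega_v$ determine $y_{v_\ell}(a(u))$ for all $u\in D_\ell$. For $\ell=1$ this holds because $T_1(u)=y_o(a(u))$.

Let $\ell>1$ and $u\in\Omega_v$. Consider a term $Z_w(u)$ of (3) with $w\ne v_\ell$. The last common ancestor of $w$ and $v$ is $v_r$ for some $r<\ell$. None of $v_{r+1},\dots,v_m$ belongs to $P(w)$, so the $w$-fiber through $u$ lies in $D_r$. On $D_r$ the decoder already knows $y_{v_r}$, and $y_w$ is a function of $y_{v_r}$. It can therefore compute $Z_w(u)$.

Canceling these terms gives $Z_{v_\ell}(u)$ for every $u\in\Omega_v$. Now $D_\ell$ is a union of $v_\ell$-fibers, and each such fiber $F$ satisfies $F\cap\Omega_{v_\ell}\subseteq\Omega_v$. The decoder thus has all the pieces for each of these fibers, which completes the induction. ∎

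*Proof of Theorem 1:* Fix a recoding protocol with block length $n$ and error probability at most $\epsilon$. Stages 1 to 3 treat one source $i$ at a time.

Let $Y_j$ be the collection of messages labeled $i$ that $S_j$ receives. It is a function of $X_i^n$. For $\mathcal J\subseteq\Pi$, define

$$b(\mathcal J)=\big\lceil\log(\text{number of possible values of }Y_{\mathcal J})\big\rceil .$$

The function $b$ is monotone and subadditive. If a node set $U$ does not contain $E_i$, then the messages labeled $i$ that enter $U$ determine all such messages received in $U$. Hence

$$b(\{j:S_j\in U\})\le\text{number of bits labeled }i\text{ that enter }U.\tag{4}$$

We construct DIR packets that deliver $Y_j$ exactly to every $S_j$, for many blocks at once.

*Stage 1: Trees of small depth.* Root the tree at $E_i$, and let $\mathcal J_v$ index the sinks at or below $v$. Discard the nodes with $b(\mathcal J_v)=0$. Apply Lemma 1 to the subtree of each remaining child $o$ of $E_i$. Here $\mathcal A$ is the set of source blocks, $b_v=b(\mathcal J_v)$, and $y_v$ is a binary index of the value of $Y_{\mathcal J_v}$.

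Address $T(u)$ to the sinks $S_j$ with $u\in\Omega_{S_j}$. Each sink recovers its $Y_j$ in all $|\Omega|$ blocks. The packet $T(u)$ crosses the edge above $v$ only if $u\in\Omega_v$. The load on that edge, per block, is therefore at most

$$Lb_o\,\frac{|\Omega_v|}{|\Omega|}=L\,b(\mathcal J_v).$$

By (4), this is at most $L$ times the original load of label $i$.

*Stage 2: Arbitrary trees.* Divide the sinks with $b(\{j\})\ge1$ into classes

$$\Pi_r=\{j:\ M^r\le b(\{j\})<M^{r+1}\},\qquad r\ge0.$$

Serve each class separately as in Stage 1, padding each positive length $b(\mathcal J_v\cap\Pi_r)$ to the next power of two. Before padding, these lengths lie in $[M^r,M^{r+2})$. After padding, they take at most $2\log M+2$ values. By Lemma 1, the total load above $v$ is at most

$$2(2\log M+2)\sum_r b(\mathcal J_v\cap\Pi_r).$$

Let $r^*$ be the largest index of a class meeting $\mathcal J_v$. The classes $r^*$ and $r^*-1$ each contribute at most $b(\mathcal J_v)$ to the sum. By subadditivity, all lower classes together contribute at most $M\cdot M^{r^*-1}\le b(\mathcal J_v)$. The load is therefore at most

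$$12(1+\log M)\,b(\mathcal J_v).\tag{5}$$

*Stage 3: General graphs.* We use the following embedding theorem [23], [24]. For any $k\ge2$ terminals in $(V,d)$, there is a random pair $(\tau,\varphi)$, where $\tau$ is a weighted tree on the terminals and $\varphi$ maps $V$ to the terminals and fixes each of them. The tree distance always satisfies $d_\tau\ge d$ on the terminals, and

$$\mathbb E\,d_\tau(\varphi(v),\varphi(w))\le c_0\log k\cdot d(v,w)\qquad\text{for all }v,w\in V,$$

with $c_0$ an absolute constant.

Take $E_i$ and the $M$ sinks as terminals. Let $x_{vw}$ be the number of bits labeled $i$ that cross the edge $vw$ of $G$. An edge $g$ of $\tau$, of length $\lambda_g$, separates a set $\mathcal J_g$ of sinks from $E_i$. Applying (4) to the preimage of that set under $\varphi$, and summing over $g$, gives

$$\sum_g\lambda_g\,b(\mathcal J_g)\le\sum_{vw\in\mathcal E}x_{vw}\,d_\tau(\varphi(v),\varphi(w)).$$

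For some outcome $(\tau,\varphi)$, the right side is at most $c_0\log(M+1)\sum_eW_ex_e$. Apply Stage 2 on this tree, and replace each tree edge by a shortest path in $G$. By (5), the cost is $O(\log^2M)$ times the original cost of label $i$.

*Stage 4: Error probability.* Choose a number of blocks divisible by all the sizes $|\Omega|$ used above. In each block, sink $j$ now has exactly the messages it had in the original protocol. By Fano's inequality, for $i\in\Sigma_j$ the conditional entropy of $X_i^n$ given these messages is at most $n\delta(\epsilon)$. Here $\delta(\epsilon)>0$ depends only on $\epsilon$ and the alphabets, and tends to zero with $\epsilon$.

The blocks are iid. By the Slepian–Wolf theorem, an additional packet of rate $2\delta(\epsilon)$ from $E_i$ to $S_j$, for each $j$ and $i\in\Sigma_j$, makes the overall error probability vanish as the number of blocks grows. The added cost is at most $2\delta(\epsilon)\sum_{i,j}d(E_i,S_j)$. Letting $\epsilon\to0$ proves both parts. ∎

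As discussed in [1, Sec. III-B], the Gray–Wyner network cannot generally operate at minimum total rate while each receiver gets only the entropy it needs. Both goals can, however, be met within a factor 2 for any number of receivers.

**Corollary 1.** *Let one encoder observe $(X_1,\dots,X_M)$ and send a packet of rate $R_{\mathcal K}$ to each subset $\mathcal K$ of receivers. For every $\eta>0$, each receiver $j$ can reconstruct $X_j$ with arbitrarily small error probability at rates satisfying*

$$\sum_{\mathcal K}R_{\mathcal K}\le2H(X_1,\dots,X_M)+\eta,\qquad\sum_{\mathcal K\ni j}R_{\mathcal K}\le2H(X_j)+\eta\quad\text{for all }j.$$

*Proof:* Use Lemma 1 on a root with $M$ children, so that $L=2$. Let $y_o$ index the jointly typical block, replacing an atypical block by a fixed typical one. Let $y_j$ index the $j$th component of that block in its own typical set. Then apply Stage 4. ∎

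## V. Outer Bounds and Special Scenarios

### A. A tree with a single helper

Both terms in the minimum of Theorem 1(a) have the correct order.

**Theorem 2.** *For every $L\ge2$ there is an instance on a tree, with $M=3^{L-1}$ sinks and source-to-sink paths of at most $2L-1$ edges, for which*

$$C_{DIR}\ge\frac L{14}\,C_{rec}>0.$$

*In this instance sink $j$ requests only $X_j$, and each $X_j$ is a linear function of one helper source $X_0$.*

*Proof:* Take a complete ternary tree with levels $0,\dots,L-1$, whose leaves are the sinks. Attach the helper $E_0$ above its root $o$. The edge above a node on level $\ell$ has weight $(2/3)^\ell$.

The helper observes $2^{L-1}$ fair bits, and this string is assigned to $o$. If the string of a node has halves $A$ and $B$, assign $A$, $B$ and $A\oplus B$ to its three children. Let $X_j$ be the bit assigned to $S_j$. The node $E_j$ observing it is attached to $S_j$ by an edge of weight $L^2$.

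Sending each node its string costs $3^\ell\,2^{L-1-\ell}(2/3)^\ell=2^{L-1}$ on level $\ell$. Hence $C_{rec}\le L2^{L-1}$. Also $C_{rec}>0$, since each sink needs rate 1 over edges of positive weight.

For the converse, choose a random set $\mathcal J$ of sinks as follows. Retain $o$. At each retained internal node, independently retain a uniformly chosen pair of children. Let $\mathcal J$ index the retained leaves. Appendix A proves the following estimate.

**Lemma 2.** *For every nonempty $\mathcal K\subseteq\Pi$,*

$$\Pr(\mathcal K\cap\mathcal J\ne\emptyset)\le14\,d_0(\mathcal K)/L^2.$$

The same bound holds with $d_i(\mathcal K)$ for $i\ne0$, because then $d_i(\mathcal K)\ge L^2$.

The strings of any two children determine that of their parent, so $X_{\mathcal J}$ always determines $X_0$. By Fano's inequality, a DIR code with error probability $\epsilon$ satisfies, for every outcome of $\mathcal J$,

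$$\sum_{i}\ \sum_{\mathcal K:\,\mathcal K\cap\mathcal J\ne\emptyset}R_{i,\mathcal K}\ge2^{L-1}-\delta(\epsilon),$$

where $\delta(\epsilon)\to0$. Averaging over $\mathcal J$ and letting $\epsilon\to0$ gives $C_{DIR}\ge L^22^{L-1}/14$. ∎

### B. When every sink requests every source

We now compare DIR with all protocols, including interactive ones that mix sources.

For $A\subseteq\Sigma$, put $h(A)=H(X_\Sigma\mid X_A)$. For $t\ge0$, join two sinks if their distance is at most $t$, and let $\pi(t)$ be the resulting partition into connected components. For a set $Q$ of sinks, let $N_t(Q)$ index the sources within distance $t$ of some sink in $Q$. Define

$$\Delta=\int_0^\infty\sum_{Q\in\pi(t)}h\big(N_t(Q)\big)\,dt.\tag{6}$$

For a single sink, this expression is the distance entropy of [5].

**Theorem 3.** *If $\Sigma_j=\Sigma$ for all $j$, then*

$$\Delta/2\le C^*\le C_{DIR}\le\Delta.$$

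*The upper bound is attained with at most $M$ packets per source, along routes that depend only on the network. The constant in $C_{DIR}\le2C^*$ cannot be lowered uniformly in $M$.*

*Proof:* Achievability is shown in Appendix B. The last assertion follows from (1).

*Converse:* Consider a protocol with error probability $\epsilon$. If a node set $U$ contains a sink, then the messages entering $U$, together with the sources in $U$, determine that sink's estimate. By Fano's inequality, the rate entering $U$ is at least $h(\{i:E_i\in U\})-\delta(\epsilon)$.

For $s\ge0$ and $Q\in\pi(2s)$, let $U_s(Q)$ be the set of nodes within distance $s$ of $Q$. For fixed $s$ these sets are disjoint. The rate entering $U_s(Q)$ is at least

$$h(N_s(Q))-\delta(\epsilon)\ \ge\ h(N_{2s}(Q))-\delta(\epsilon).\tag{7}$$

Suppose a transmission from $v$ to $w$ enters $U_s(Q)$. Let $S$ be a sink nearest to $w$, at distance $r$. Then $s\ge r$. Also $S\in Q$, because $S$ is within distance $2s$ of $Q$. Since $v\notin U_s(Q)$, we have $s<r+W_{vw}$.

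Thus a transmission is counted at most once for each $s$, and only for $s$ in an interval of length $W_{vw}$. Sum (7) over $Q$ and integrate over $s$ up to the diameter of $G$, beyond which $h(N_{2s}(Q))=0$. Letting $\epsilon\to0$ gives $C^*\ge\Delta/2$. ∎

*Remark 3:* The formulation in [1] optimizes over exponentially many packets, each priced by a minimum Steiner tree. The code in Theorem 3 needs only shortest paths, a sorting of the distances, and $|\Sigma|M$ conditional entropies. A change in the source statistics changes only the amounts sent along its routes.

### C. All other demands

**Theorem 4.** *Fix any demand pattern in which some $\Sigma_j$ is a nonempty proper subset of $\Sigma$. Over all source distributions and networks with this pattern, $C_{DIR}/C^*$ is unbounded, even on trees.*

*Proof:* Say that $S_1$ requests $X_1$ but not $X_2$. Let $m$ be a power of two. Let $X_2=(V_s)_{s\in\mathbb Z_m}$ consist of independent uniform $b$-bit strings. Let $X_1=(J,V_J)$, where $J$ is uniform on $\mathbb Z_m$ and independent of $X_2$. All other sources are constant.

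Join $E_1$ to $E_2$ with weight $m-1$, and $E_2$ to $S_1$ with weight 1. Attach all other nodes to $E_2$ with weight zero. If $E_1$ sends $J$ to $E_2$, then $E_2$ knows every source and can serve every sink. Hence $C^*\le m\log m+b$.

In a DIR code, let $T_1$ and $T_2$ be the packets that reach $S_1$ from $E_1$ and $E_2$, with total rates $R_1$ and $R_2$. The cost is at least $mR_1+R_2$. Given $J^n$, the $m$ sequences $V_{J+s}^n$, $s\in\mathbb Z_m$, are independent. They all have the same conditional mutual information with $T_2$, since $J^n$ is uniform and independent of $(X_2^n,T_2)$. Therefore

$$m\,I(V_J^n;T_2\mid J^n)\le H(T_2)\le nR_2.$$

Fano's inequality now gives

$$nR_1+n\delta(\epsilon)\ge H(V_J^n\mid J^n,T_2)\ge nb-nR_2/m.$$

So $C_{DIR}\ge mb$. Taking $b=m\log m$ makes the ratio at least $m/2$. ∎

## VI. Conclusion

We bounded what is lost when distributed source coding is combined with conventional routers. Recoding inside the network can be emulated at the sources, for arbitrary correlations and demands. The worst-case overhead is $\Theta(\log M)$ on trees and $O(\log^2M)$ on general graphs. If nodes may also mix sources, the total loss is at most a factor 2 when all sinks request all sources, and is unbounded for every other pattern of nonempty demands. The gap between $\log M$ and $\log^2M$ on general graphs remains open.

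## Appendix A: Bounding the Hitting Probability in Theorem 2

*Proof of Lemma 2:* Let $q_v$ be the probability that some leaf of $\mathcal K$ at or below $v$ is retained, given that $v$ is retained. If the children of $v$ have values $q_1,q_2,q_3$, and $P=q_1q_2+q_1q_3+q_2q_3$, then

$$q_v=\tfrac23\sum_{r=1}^3q_r-\tfrac13P,\qquad\text{and hence}\qquad q_v^2\le\tfrac49\Big(\sum_{r=1}^3q_r^2+2P\Big).$$

Put $\psi(q)=q+q^2/4$ and $\kappa=2/25$. These two relations, together with $\psi(q)\le5q/4$, give

$$\tfrac23\sum_{r=1}^3\psi(q_r)\ \ge\ q_v+\tfrac13P+\tfrac38q_v^2-\tfrac13P\ =\ \psi(q_v)+\tfrac18q_v^2\ \ge\ \psi(q_v)+\kappa\,\psi(q_v)^2.\tag{8}$$

Let $V_\ell$ be the set of nodes on level $\ell$ with a leaf of $\mathcal K$ at or below them. All other nodes have $q_v=0$. Define

$$m_\ell=(2/3)^\ell|V_\ell|,\qquad s_\ell=(2/3)^\ell\sum_{v\in V_\ell}\psi(q_v).$$

Then $d_0(\mathcal K)=\sum_\ell m_\ell$ and $0<s_\ell\le5m_\ell/4$. Summing (8) over $V_\ell$ and using the Cauchy–Schwarz inequality gives $s_{\ell+1}\ge s_\ell+\kappa s_\ell^2/m_\ell$. Hence, for $\ell<L-1$,

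$$\frac1{s_\ell}-\frac1{s_{\ell+1}}\ge\frac{\kappa}{m_\ell+\kappa s_\ell}\ge\frac4{55m_\ell}\ge\frac1{14m_\ell}.$$

On the last level, $1/s_{L-1}=4/(5m_{L-1})\ge1/(14m_{L-1})$. Adding these inequalities and using Cauchy–Schwarz again,

$$\frac1{s_0}\ge\frac1{14}\sum_{\ell=0}^{L-1}\frac1{m_\ell}\ge\frac{L^2}{14\,d_0(\mathcal K)}.$$

The probability in the lemma is $q_o$, and $q_o\le s_0$. ∎

## Appendix B: Routes and Rates for Theorem 3

*Routes:* For each sink $j$ we construct an ordered list of the sources. For each source $i$ on that list, we also name a *supplier*, which is either $E_i$ or another sink.

Maintain a forest on the sinks. All sinks in one component $Q$ have the same set $A(Q)$ of listed sources, possibly in different orders. Initially the forest has no edges and all lists are empty. Process all source–sink and sink–sink pairs in nondecreasing order of distance, as follows.

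1. *A pair $(E_i,S_j)$, where $j\in Q$ and $i\notin A(Q)$.* Append $i$ to every list in $Q$. Its supplier at $j$ is $E_i$. At every other sink of $Q$, its supplier is the next sink on the forest path to $j$.
2. *A pair $(S_j,S_{j'})$ in different components $Q$ and $Q'$.* Add the forest edge $jj'$. Append the sources of $A(Q')\setminus A(Q)$ to every list in $Q$, in the order in which $j'$ lists them. At each sink of $Q$, their supplier is the next sink on the forest path to $j'$. Simultaneously do the same with the two components exchanged.

All other pairs are skipped. At the end every list contains all sources. The construction uses only the distances.

Let $B_{ij}$ be the set of sources preceding $i$ on list $j$. Both steps preserve two properties. First, following the suppliers of $i$ from any sink that lists it leads to $E_i$. Second, if $j'$ supplies $i$ to $j$, then $B_{ij}\supseteq B_{ij'}$. Indeed, the predecessor set of a newly appended source is the same throughout $Q$. In step 2 this set is $A(Q)\cup B_{ij'}$.

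*Encoding:* Set $R_{ij}=H(X_i\mid X_{B_{ij}})$. For each $j$, these rates form a corner point of the Slepian–Wolf region. If $j'$ supplies $i$ to $j$, then $R_{ij}\le R_{ij'}$.

Source $i$ assigns an independent uniform binary string to each possible block. Sink $j$ receives the first $\lceil n(R_{ij}+\eta)\rceil$ bits of the observed block's string from its supplier, along a shortest path. The supplier holds those bits, so forwarding suffices. For every $\eta>0$, all sinks decode with vanishing error probability by the Slepian–Wolf theorem.

Cutting the string at the $M$ prefix lengths produces at most $M$ DIR packets per source. Each packet travels on a connected subgraph containing its source and its destinations. The DIR cost is therefore at most the cost of the forwarding just described.

*Cost:* Let $\Phi=\sum_Qh(A(Q))$, summed over the current components. We claim that, as $\eta\to0$, the total rate sent between the two members of a pair equals the decrease in $\Phi$ when that pair is processed.

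In step 1, the rate is $H(X_i\mid X_{A(Q)})$, which is the decrease in $\Phi$.

In step 2, write $A=A(Q)$ and $A'=A(Q')$. Sources in $A\cap A'$ never use the link $jj'$. By the chain rule, those in $A'\setminus A$ use total rate $h(A)-h(A\cup A')$, and those in $A\setminus A'$ use total rate $h(A')-h(A\cup A')$.

Each remaining source $i$ is appended later, at $j$ and $j'$ simultaneously. It crosses the link in exactly one direction, at rate $R_{ij}=R_{ij'}$. By the chain rule along list $j$, these rates sum to $h(A\cup A')$. The total is

$$h(A)+h(A')-h(A\cup A'),$$

which is again the decrease in $\Phi$.

The cost is thus the sum, over all pairs, of the distance times the decrease in $\Phi$. After all pairs at distance at most $t$ have been processed, the components form $\pi(t)$ and $A(Q)=N_t(Q)$. At that point $\Phi$ equals the integrand of (6). Since $\Phi$ ends at zero, summation by parts shows that the cost is $\Delta$. ∎
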